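# Minimax Rates of Error Density Estimation from Residuals Alone in Regression with Censored Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou, Shi and Zhao proved that a kernel estimator based on censored residuals is uniformly consistent when the regression fit has error $\beta_n$ of smaller order than the bandwidth. We determine what any estimator that sees only the residuals and censoring indicators can achieve under a hypothesis of this kind. The fit may depend on the sample in any way, provided that its error lies in a given class of functions bounded by $\beta_n$. The class is arbitrary, except that it contains the constants and one fixed nonconstant shape of that size. For Hölder error densities and independent censoring with a bounded density, we find the minimax rate of uniform convergence on a compact interval, up to constant factors. The cost of reusing the sample is determined by the Rademacher complexity of the class. In addition, for twice differentiable densities, censoring raises a term $\beta_n^2$ to $\beta_n$. For Hölder classes and uniform design, we also give a necessary and sufficient form of the bandwidth condition for uniform consistency.

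**Keywords:** Censored data, regression residuals, minimax lower bound, Rademacher complexity, sample splitting.

**AMS Subject Classification:** 62N02, 62G07, 62C20.

## §1. Introduction

Consider independent observations from the model
$$Y_i=m(X_i)+e_i,\qquad i=1,\dots,n,\tag{1.1}$$
whose errors have mean zero, distribution function $F$ and density $f$. The response is censored by $C_i$, and $\delta_i=I(Y_i\le C_i)$. A regression estimator $m_n$, with error $d_n=m_n-m$, yields the censored residuals $\hat z_i=\min(Y_i,C_i)-m_n(X_i)$. Let $\hat F_n$ be the Kaplan–Meier estimator computed from the pairs $(\hat z_i,\delta_i)$. Van Keilegom and Veraverbeke [2] introduced the estimator
$$\hat f_n(t)=\int K_h(t-y)\,d\hat F_n(y),\qquad K_h=h^{-1}K(\cdot/h).\tag{1.2}$$

Zhou, Shi and Zhao [1] assume nothing about $m_n$ except $\sup|d_n|=O_p(\beta_n)$, where $\beta_n\to0$ and $n\beta_n^2\to\infty$. They show that on compact intervals $\hat F_n-F=O_p(\beta_n)$, and that $\hat f_n$ is uniformly consistent if $h\to0$, $\beta_n/h\to0$ and $nh^2\to\infty$. We ask how far these conclusions can be improved, either by using the residuals differently or by knowing that $d_n$ lies in a smaller class $\mathcal D$.

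For complete data, upper bounds for residual density estimators were obtained by Cheng [3], Efromovich [4] and Plancade [5]. In particular, [4] shows that suitably constructed residuals can be as good as the true errors. For a general fit, dependence on the sample is usually controlled by entropy conditions, as in Akritas and Van Keilegom [6], or removed by sample splitting. Chernozhukov et al. [7] show by example that a particular estimator can fail if neither is done.

Two kinds of lower bound are close to our question. Those of Balakrishnan, Kennedy and Wasserman [8] treat the preliminary fit as a black box, but take it to be independent of the sample. Chao and Dobriban [9] find the pointwise rate $n^{-\alpha/(2\alpha+1)}\vee\beta^{\alpha/(\alpha+1+1/r)}$ for an $\alpha$-smooth density whose observations are perturbed independently within Wasserstein-$r$ distance $\beta$. Neither covers perturbations that depend on the whole sample and are tied together by a function class.

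Let $R_N$ be the Rademacher complexity of $\mathcal D$ at sample size $N$, and let $\eta_n$ solve $R_{n\eta}\approx\eta^{\alpha+1}$. Under the assumptions of Section 2, we prove that the minimax rate among all estimators based on the pairs $(\hat z_i,\delta_i)$ is
$$\Big(\frac{\log n}{n}\Big)^{\alpha/(2\alpha+1)}+\eta_n^\alpha+\begin{cases}\beta_n^{\alpha\wedge1}&\text{with censoring},\\ \beta_n^{\alpha\wedge2}&\text{without censoring}.\end{cases}\tag{1.3}$$
If $m_n$ is independent of the sample, the rate is (1.3) without its middle term.

The main step is a lower bound valid for each class $\mathcal D$. We construct a fit whose residuals are close in total variation to a mixture of i.i.d. samples from wrong densities. The construction uses an inequality of Han and Niles-Weed [10].

These lower bounds describe what a hypothesis on $d_n$ can guarantee. They do not say that a particular smoother is least favourable, and they do not apply to procedures that return to the covariates.

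Section 2 gives the assumptions, and Section 3 proves (1.3). Section 4 evaluates the rate for Hölder classes and sharpens the consistency theorem of [1]. For Lipschitz $d_n$, uniform design and $nh/\log n\to\infty$, either one of the conditions $\beta_n/h\to0$ and $nh^2\to\infty$ turns out to suffice.

## §2. Assumptions and Some Notations

The covariate $X$ has a fixed law $P$ on an arbitrary measurable space. Put $z_i=\min(e_i,C_i-m(X_i))$, so that $\hat z_i=z_i-d_n(X_i)$. Let $G$ and $H$ be the distribution functions of $C-m(X)$ and $z$, and let $H^u(t)=\mathsf P(z\le t,\delta=1)$. A bar denotes a survival function.

We write $\|\cdot\|$ for the supremum norm on $[-1,1]$ and $\|\cdot\|_\infty$ for that on the whole domain. For $\alpha>0$ and $k=\lceil\alpha\rceil-1$, set
$$\|f\|_\alpha=\max_{j\le k}\|f^{(j)}\|_\infty+\sup_{y\ne y'}\frac{|f^{(k)}(y)-f^{(k)}(y')|}{|y-y'|^{\alpha-k}}.$$

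**(A1)** $X$, $e$ and $C$ are independent, $\mathsf Ee=0$ and $\mathsf Ee^2\le L$. The density $f$ is continuous, the densities of $e$ and $C$ are bounded by $L$, and $\bar H(2)\ge\kappa>0$.

**(A2)** $\mathcal D=\mathcal D_n$ is a pointwise measurable class of functions bounded in absolute value by $\beta=\beta_n\to0$. It contains all constants in $[-\beta,\beta]$ and the function $\beta\psi$. Here $\psi$ is fixed, $0\le\psi\le1$ and $\operatorname{Var}\psi(X)>0$.

**(A3)** $K$ is Lipschitz on $\mathbb R$, vanishes outside $[-1,1]$, and has integral one.

Let $\mathcal M_\alpha$ be the set of models satisfying (A1) and $\|f\|_\alpha\le L$. Let $\mathcal M_\alpha^0$ be the subset in which $\mathsf P(\delta=1)=1$.

A possibly randomized estimator $m_n$ is *permitted* in a model if $d_n\in\mathcal D$ almost surely. Like condition (C1) of [1], this is a condition on the pair formed by the model and the estimator. A *residual estimator* is any possibly randomized function of $(\hat z_i,\delta_i)_{i\le n}$. It may use knowledge of $\mathcal D$, $P$, $\alpha$, $L$ and $\kappa$.

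With independent random signs $\varepsilon_i$, define
$$R_N=\mathsf E\sup_{d\in\mathcal D}\Big|\frac1N\sum_{i=1}^N\varepsilon_id(X_i)\Big|,\qquad N_n=\min\{N\ge1:R_N\le(N/n)^{\alpha+1}\},$$
$$\eta=\eta_n=N_n/n,\qquad \ell=\ell_n=(\log n/n)^{1/(2\alpha+1)}.$$
By Jensen's inequality, $NR_N$ is nondecreasing. By averaging over subsamples, $R_N$ is nonincreasing. Since $R_N\le\beta$, we have $\eta\le\beta^{1/(\alpha+1)}+1/n\to0$.

In Section 3, the constants $c,c_1,\dots$ and those implicit in $\lesssim$ depend only on $\alpha,L,\kappa,K$ and the law of $\psi(X)$. In particular they do not depend on $\mathcal D$. All statements are for large $n$.

Besides symmetrization, we use two standard inequalities.

* **Contraction** [12, Theorem 4.12]. If the maps $\phi_i$ are 1-Lipschitz and vanish at zero, then $\mathsf E\sup_v|\sum\varepsilon_i\phi_i(v_i)|\le2\mathsf E\sup_v|\sum\varepsilon_iv_i|$.
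* **Talagrand's inequality** [13]. Let $Z$ be the supremum of the absolute centred sums of $n$ i.i.d. terms, over functions bounded by $B$ with variance at most $\sigma^2$. Then $Z\le2\mathsf EZ+c(\sigma\sqrt{nx}+Bx)$ with probability at least $1-e^{-x}$.

The lower bounds start from one density $f_0$. It is the convolution of the uniform density on $[-5/2,5/2]$ with the density proportional to $\exp\{-1/(1-4y^2)\}$ on $(-1/2,1/2)$. Thus $f_0$ is smooth, even, log-concave and supported on $[-3,3]$. It equals $1/5$ on $[-2,2]$, and $\bar F_0(2)=1/10$.

Call a density $f$ *regular* if it has mean zero, vanishes outside $[-4,4]$, and satisfies $\|f-f_0\|_\alpha\le1/40$. Every model in the lower bounds of Section 3 has a regular error density, a smooth and uniformly bounded censoring density, and
$$\mathsf P(C-m(X)>5\mid X)\ge1/3.\tag{2.1}$$
So none of these bounds is caused by an unobservable tail. We assume that $\kappa\le1/60$ and that $L$ exceeds a constant depending on $\alpha$, which places these models in $\mathcal M_\alpha$. To obtain models in $\mathcal M^0_\alpha$, we take $m=0$ and give $C$ a fixed smooth density $g_*$ supported on $[7,8]$.

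## §3. Minimax Rate of Residual Estimators

We begin with two lemmas for the upper bound. Write $\hat f_d$ for (1.2) computed from the pairs $(z_i-d(X_i),\delta_i)$. Let $w(y)=1/\bar G(y\wedge2)$. This function is Lipschitz, and $1\le w\le1/\kappa$. Define
$$\Phi_d(t)=\frac1n\sum_i\delta_iw(z_i)K_h(t-z_i+d(X_i)),\qquad B_d(t)=\frac1{nh}\sum_i\delta_iI(|t-z_i+d(X_i)|\le h).$$
The first lemma is a uniform version of the arguments in [1].

**Lemma 3.1** Assume (A1) and (A3), and let $h,\beta\to0$. Put $\gamma=\beta+\sqrt{\log n/n}$. With probability tending to one uniformly over the models,
$$|\hat f_d(t)-\Phi_d(t)|\lesssim\gamma B_d(t)\quad\text{for all }\|d\|_\infty\le\beta\text{ and }|t|\le3/2.\tag{3.1}$$
For each such nonrandom $d$ and $t$,
$$|\mathsf E\Phi_d(t)-K_h*f(t)|\lesssim\beta+\omega(\beta),\tag{3.2}$$
where $\omega$ is the modulus of continuity of $f$ on $[-2,2]$.

**Proof** Let $\hat H$ and $\hat H^u$ be the empirical versions of $H$ and $H^u$ based on $z_i-d(X_i)$. Their values at $y$ lie between the values at $y-\beta$ and $y+\beta$ of the versions based on $z_i$. Both $H$ and $H^u$ are $2L$-Lipschitz. The Dvoretzky–Kiefer–Wolfowitz inequality therefore gives, with probability tending to one and for all $d$ at once,
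$$\|\hat H-H\|_\infty+\|\hat H^u-H^u\|_\infty\lesssim\gamma.$$

On this event $1-\hat H(2)\ge\kappa/2$. Put $d\hat\Lambda=d\hat H^u/(1-\hat H_-)$ and $d\Lambda=dH^u/\bar H$. Replacing the first denominator by $\bar H$ and integrating by parts gives $\sup_{t\le2}|\hat\Lambda-\Lambda|\lesssim\gamma$. The Duhamel equation [14] reads
$$\frac{1-\hat F_n(t)}{\bar F(t)}-1=-\int_{(-\infty,t]}\frac{1-\hat F_n(y-)}{\bar F(y)}\,d(\hat\Lambda-\Lambda)(y).$$
Its integrand has supremum and total variation at most $2/\kappa$ on $(-\infty,2]$. A second integration by parts gives $\sup_{t\le2}|\hat F_n-F|\lesssim\gamma$.

An observation with $\hat z_i\le2$ thus contributes to $\hat F_n$ the mass
$$\frac{\delta_i}{n}\,\frac{1-\hat F_n(\hat z_i-)}{1-\hat H(\hat z_i-)}=\frac{\delta_i}{n}\{w(z_i)+O(\gamma)\}.$$
This proves (3.1).

For (3.2), put $v(y,x)=w(y)\mathsf P(C>y+m(x))$. Then
$$\mathsf E\Phi_d(t)=\mathsf E\int K_h(t-y)\,v(y+d(X),X)\,f(y+d(X))\,dy.$$
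The function $v$ is bounded and uniformly Lipschitz in $y$, and $\mathsf Ev(y,X)=1$ for $y\le2$. Removing the shifts $d(X)$ gives (3.2). □

**Lemma 3.2** Assume (A1) and (A3). Let $\mathcal D$ be pointwise measurable and bounded by $\beta$, with $\beta\le h\le1/4$ and $nh\ge\log n$. With probability $1-O(1/n)$, for all $d\in\mathcal D$ and $|t|\le3/2$,
$$B_d(t)\lesssim1,\qquad|\Phi_d(t)-\mathsf E\Phi_d(t)|\lesssim\frac{R_{\lceil nh\rceil}}h+\sqrt{\frac{\log n}{nh}}.$$

**Proof** Cover $[-3/2,3/2]$ by $O(n)$ intervals $[t_0,t_0+h]$, and fix one of them. Only indices in $J=\{i:|e_i-t_0|\le3h\}$ contribute to $B_d$ and $\Phi_d$ on this interval. We have $\mathsf E|J|\le6Lnh$. By Bernstein's inequality, $|J|\lesssim nh$ with probability at least $1-n^{-2}$, which bounds $B_d$.

Write $t=t_0+uh$ with $0\le u\le1$. Symmetrize, condition on the data, and apply contraction to the maps
$$v\mapsto\delta_iw(z_i)\Big\{K\Big(\frac{t_0-e_i}h+v\Big)-K\Big(\frac{t_0-e_i}h\Big)\Big\},\qquad i\in J,$$
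evaluated at $v=u+d(X_i)/h$. Since $J$ is independent of the covariates, we obtain
$$\mathsf E\sup_{u,d}|\Phi_d(t)-\mathsf E\Phi_d(t)|\lesssim\frac1{nh}\mathsf E\Big\{\sqrt{|J|}+\frac{|J|R_{|J|}}h\Big\}\lesssim\frac1{\sqrt{nh}}+\frac{R_{\lceil nh\rceil}}h.$$
The last step uses $jR_j\le(j+N)R_N$ with $N=\lceil nh\rceil$.

The summands of $nh\Phi_d(t)$ are bounded and have variance $O(h)$. Talagrand's inequality with $x=2\log n$ and a union bound finish the proof. □

We turn to the lower bounds. The next lemma is a consequence of the work of Han and Niles-Weed.

**Lemma 3.3** Let $q_1,\dots,q_n$ be densities with average $\bar q$. Let $Q$ be the law of a uniformly permuted vector of independent variables with these densities. Suppose that $q_{N+1}=\dots=q_n=q$. Suppose also that $q_1,\dots,q_N$ are bounded by $V$ and vanish outside a set on which $(1-N/n)q\ge1/10$. If $\tau=10NV/n\le1/2$, then
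$$\mathrm{TV}(Q,\bar q^{\otimes n})\le\sqrt\tau.$$

**Proof** The matrix $\Gamma_{jk}=n^{-1}\int q_jq_k/\bar q$ is doubly stochastic and positive semidefinite. Let $1=\lambda_1\ge\dots\ge\lambda_n\ge0$ be its eigenvalues. Han and Niles-Weed [10, §1.2] show that, when $\lambda_2<1$,
$$1+\chi^2(Q\,\|\,\bar q^{\otimes n})=\frac{n^n}{n!}\operatorname{perm}\Gamma\le\prod_{j\ge2}(1-\lambda_j)^{-1}.$$
Since $\bar q\ge(1-N/n)q$, the last $n-N$ diagonal entries of $\Gamma$ sum to at most one, and the first $N$ sum to at most $\tau$. Hence $\sum_{j\ge2}\lambda_j\le\tau$ and $\chi^2\le\tau/(1-\tau)$. Now use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. □

The following lemma is the main step. The fit selects $N_n$ observations with errors near zero and adapts to their covariates. This moves a small amount of mass, while the residuals retain the appearance of an independent sample.

**Lemma 3.4** Assume (A2) and $\eta\ge\max(\beta,\ell)$. For every residual estimator $T$, there are a model in $\mathcal M_\alpha^0$ and a permitted $m_n$ such that
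$$\mathsf P(\|T-f\|\ge c\eta^\alpha)\ge2/5.$$

**Proof** Put $N=N_n$ and $h=A\eta$, where $A\ge1$ is a large constant. Fix a smooth density $\varphi$ supported on $[-1,1]$, and let $\varphi_h=h^{-1}\varphi(\cdot/h)$. If $A\ge10\|\varphi\|_\infty$, then
$$q=\frac{f_0-\eta\varphi_h}{1-\eta}$$
is a density, and $(1-\eta)q\ge1/10$ on $[-2,2]$.

*Step 1: a function adapted to $N$ covariates.* Let $x=(x_1,\dots,x_N)$ be i.i.d. with law $P$ and empirical measure $P_N$. Put $Z=\sup_{d\in\mathcal D}|(P_N-P)d|$. The minimality of $N$ and the fact that $N\ge n\ell\to\infty$ give
$$\eta^{\alpha+1}\ge R_N\ge\frac{N-1}NR_{N-1}\ge(1-o(1))\eta^{\alpha+1}.$$
Desymmetrization gives $R_N\le2\mathsf EZ+\beta/\sqrt N$. The Efron–Stein inequality gives $\operatorname{Var}Z\le2\beta^2/N$. Moreover,
$$\frac\beta{\sqrt N}\le\frac{\eta^{\alpha+1}}{\sqrt{n\eta^{2\alpha+1}}}\le\frac{\eta^{\alpha+1}}{\sqrt{\log n}}.$$
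Hence $Z\ge\eta^{\alpha+1}/3$ with probability tending to one. Using a countable pointwise dense subclass, choose $d_x\in\mathcal D$ measurably so that $|(P_N-P)d_x|\ge Z/2$. Then, with probability tending to one,
$$|(P_N-P)d_x|\ge\eta^{\alpha+1}/6.\tag{3.3}$$

*Step 2: the wrong densities.* Let $\mathsf E_X$ denote integration over a fresh $X$ with law $P$. Define
$$b_x(y)=\frac1n\sum_{j=1}^N\{\varphi_h(y+d_x(x_j))-\mathsf E_X\varphi_h(y+d_x(X))\}$$
and the density
$$\bar q_x(y)=\frac1n\sum_{j=1}^N\varphi_h(y+d_x(x_j))+(1-\eta)\mathsf E_Xq(y+d_x(X))=\mathsf E_Xf_0(y+d_x(X))+b_x(y).\tag{3.4}$$
The function $b_x$ vanishes outside $[-2h,2h]$, and $\int yb_x(y)\,dy=-\eta(P_N-P)d_x$. Thus (3.3) implies
$$\|b_x\|_\infty\ge\frac{\eta\,|(P_N-P)d_x|}{4h^2}\ge\frac{\eta^\alpha}{24A^2}.\tag{3.5}$$

To bound the smoothness of $b_x$, write $\varphi(u)=\int\tilde\varphi(v)e^{ivu}\,dv$, where $\tilde\varphi$ decreases rapidly. Then
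$$b_x^{(j)}(y)=\frac\eta{h^{j+1}}\int(iv)^j\tilde\varphi(v)e^{ivy/h}\,(P_N-P)e^{ivd_x/h}\,dv.$$
Symmetrization and contraction, applied to the real and imaginary parts, give
$$\mathsf E\sup_{d\in\mathcal D}|(P_N-P)e^{ivd/h}|\le8|v|R_N/h.$$
Interpolating between consecutive derivatives, we get
$$\mathsf E\|b_x\|_\alpha\lesssim h^{-\alpha}\,\mathsf E\max_{j\le\lceil\alpha\rceil}h^j\|b_x^{(j)}\|_\infty\lesssim\frac{\eta R_N}{h^{\alpha+2}}\le A^{-\alpha-2},$$
with implicit constants that do not depend on $A$. So for large $A$, the set $\mathcal G$ of those $x$ that satisfy (3.3) and $\|b_x\|_\alpha\le1/80$ has probability at least $0.9$.

The mean of $\bar q_x$ is $\mu_x=-(1-\eta)Pd_x-\eta P_Nd_x$, which lies in $[-\beta,\beta]$. Put $f_x=\bar q_x(\cdot+\mu_x)$. By (3.4),
$$\|f_x-f_0\|_\alpha\le\|b_x\|_\alpha+O(\beta),$$
so $f_x$ is regular for $x\in\mathcal G$. Since $f_0$ is constant on $[-2,2]$, we have $f_x-f_0=b_x(\cdot+\mu_x)$ on $[-1,1]$. The support of $b_x(\cdot+\mu_x)$ lies in that interval, so (3.5) gives
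$$\|f_x-f_0\|\ge2r\quad\text{for }x\in\mathcal G,\qquad r=\frac{\eta^\alpha}{48A^2}.\tag{3.6}$$
In the uncensored model with $m=0$ and error density $f_x$, the estimator $m_n\equiv-\mu_x$ is permitted. Its residuals have law $\bar q_x^{\otimes n}$.

*Step 3: a fit that imitates these models.* Consider the following auxiliary sample. Extend $x$ to i.i.d. covariates $x_1,\dots,x_n$. Independently, draw $\xi_1,\dots,\xi_N$ from $\varphi_h$ and $\xi_{N+1},\dots,\xi_n$ from $q$. Permute the $n$ pairs $(x_j,\xi_j)$ uniformly at random.

The permuted covariates are i.i.d. and independent of the permuted responses. The average response density is $f_0$. Apply Lemma 3.3 with $\tau=10\|\varphi\|_\infty/A$, taking $A$ so large that $\sqrt\tau\le0.05$. It follows that the auxiliary sample is within $0.05$ in total variation of a sample from the uncensored model with $m=0$ and density $f_0$.

Now define $m_n^*$ as follows. Given the data $(X_i,Y_i)_{i\le n}$, draw an ordered $N$-tuple of distinct indices, with probability proportional to the product of $\varphi_h(Y_i)/q(Y_i)$ over the tuple. Let $x$ be the corresponding covariates, and return $m_n^*=d_x$. If all the weights vanish, return zero. This estimator is permitted when $m=0$.

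For the auxiliary sample, this rule draws $x$ from its conditional law given the data. (The same device underlies the likelihood encoder of information theory [18].) So, for that sample, the residuals of $m_n^*$ have the law of the permuted variables $\xi_j-d_x(x_j)$.

Given $x_1,\dots,x_N$, these variables are independent before permutation. Their densities are $\varphi_h(\cdot+d_x(x_j))$ for $j\le N$ and $\mathsf E_Xq(\cdot+d_x(X))$ for $j>N$, with average $\bar q_x$. Lemma 3.3 applies again, with the same $\tau$. Let $Q_0$ be the law of the residuals of $m_n^*$ in the true model with density $f_0$. Combining the two approximations gives
$$\mathrm{TV}\Big(Q_0,\int\bar q_x^{\otimes n}\,dP^{\otimes N}(x)\Big)\le0.1.\tag{3.7}$$

*Step 4: conclusion.* Let $p$ be the supremum of $\mathsf P(\|T-f\|\ge r)$ over the pairs of models and estimators just constructed. Let $E=\{\|T-f_0\|<r\}$. Then $Q_0(E)\ge1-p$. By (3.6), $\bar q_x^{\otimes n}(E)\le p$ for $x\in\mathcal G$. So (3.7) gives $1-p\le p+0.2$, that is, $p\ge2/5$. If every pair had error probability below $2/5$, the same computation would give the contradiction $3/5<3/5$. □

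The next lemma isolates the effect of censoring. An error that varies with $X$ makes the residual response and the residual censoring time dependent. Following Tsiatis [11], we represent their observable law by an independent pair. We then show that the density of the new pair changes at first order.

**Lemma 3.5** Assume (A2). There are two models in $\mathcal M_\alpha$, each with a nonrandom permitted $m_n$, in which $(\hat z_i,\delta_i)_{i\le n}$ has the same law. Their error densities differ by at least $c\beta$ in $\|\cdot\|$, and so do their error distribution functions.

**Proof** Put $U=\psi(X)$. In the first model take error density $f_0$, $m=(1-\beta)\psi$ and $m_n=\psi$. Let $C$ have density $g_C=(g_\circ+g_*)/2$, where $g_\circ$ is a smooth density that is positive exactly on $(-1/2,1/2)$. Write $S$ for the survival function of $C$.

The subdensities of the uncensored and censored residuals are
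$$p^u(t)=\mathsf E[f_0(t+\beta U)S(t+U)],\qquad p^c(t)=\mathsf E[\bar F_0(t+\beta U)g_C(t+U)].$$
The survival function of a residual is $\bar H_1(t)=\mathsf E[\bar F_0(t+\beta U)S(t+U)]$. The function $p^c$ vanishes outside $[-3/2,1/2]$, and $\bar H_1$ is bounded away from zero on that interval. For $t\le7$, define
$$\bar G_1(t)=\exp\Big(-\int_{-\infty}^{t\wedge(1/2)}\frac{p^c}{\bar H_1}\Big),\qquad f_1(t)=\frac{p^u(t)}{\bar G_1(t)}.$$
Distribute the remaining mass of $G_1$ according to $g_*$, and put $f_1=0$ beyond 7.

We have $(\bar H_1/\bar G_1)'=-f_1$, so $f_1$ is a density with survival function $\bar F_1=\bar H_1/\bar G_1$. Consequently, a variable with law $F_1$, censored by an independent variable with law $G_1$, has subdensities $p^u$ and $p^c$.

All these functions are smooth in $(t,\beta)$. At $\beta=0$ we have $f_1=f_0$ and $\bar G_1(7)=1/2$. Hence $\|f_1-f_0\|_\alpha=O(\beta)$, $\bar G_1(7)\to1/2$, and $G_1$ has a smooth, uniformly bounded density.

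The hazard rate $\lambda=p^u/\bar H_1$ of $f_1$ is a weighted average of the values $\lambda_0(t+\beta U)$, where $\lambda_0$ is the hazard rate of $f_0$. Log-concavity makes $\lambda_0$ nondecreasing. Therefore $\bar F_0(t+\beta)\le\bar F_1(t)\le\bar F_0(t)$, and the mean $\mu$ of $f_1$ lies in $[-\beta,0]$.

In the second model take $m=0$, error density $f_1(\cdot+\mu)$, censoring distribution function $G_1(\cdot+\mu)$, and $m_n\equiv-\mu$. The error density is regular, (2.1) holds, and $m_n$ is permitted. The censored residuals have the same law as in the first model.

It remains to separate the two models. Since $f_0=1/5$ on $[-2,2]$, for $|t|\le1$ we have exactly
$$\frac1{\lambda(t)}=5\bar F_0(t)-\beta a(t),\qquad a(t)=\frac{\mathsf E[US(t+U)]}{\mathsf ES(t+U)}.$$
It follows that
$$(\log f_1)'=-\lambda\{(1/\lambda)'+1\}=\beta\lambda a'.$$
Now $a(1/2)=\mathsf EU$, because $S$ is constant on $[1/2,3/2]$. On the other hand $a(-1/2)<\mathsf EU$, because $S$ decreases strictly on $[-1/2,1/2]$ and $U$ is nondegenerate.

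So $a'$ is bounded below by a positive constant on a fixed closed subinterval of $(-1/2,1/2)$. There $f_1'\ge c\beta$, whereas $f_0'=0$ throughout $[-2,2]$. Taking a first difference of $f_1(\cdot+\mu)-f_0$, and a second difference of $F_1(\cdot+\mu)-F_0$, over the translated subinterval proves both claims. □

We can now state the main result. We say that $\rho_n$ is *the minimax rate* if there are constants $c_1,c_2>0$ and a sequence of residual estimators $\hat T$ such that
$$\sup\mathsf P(\|\hat T-f\|>c_1\rho_n)\to0,\qquad\liminf_{n\to\infty}\,\inf_T\,\sup\mathsf P(\|T-f\|\ge c_2\rho_n)\ge\frac14.$$
The infimum is over residual estimators. The suprema are over the models and their permitted $m_n$.

**Theorem 3.1** Let $\alpha>0$, let $L$ and $\kappa$ be as in Section 2, and assume (A2). Let $K$ satisfy (A3) and $\int u^jK(u)\,du=0$ for the integers $1\le j<\alpha$.

(i) The minimax rate over $\mathcal M_\alpha$ is $\ell^\alpha+\eta^\alpha+\beta^{\alpha\wedge1}$. It is attained by (1.2) with $h=\max(\ell,\eta,\beta)$.

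(ii) The minimax rate over $\mathcal M_\alpha^0$ is $\ell^\alpha+\eta^\alpha+\beta^{\alpha\wedge2}$. It is attained by the same estimator, with the residuals centred at their mean when $\alpha>1$.

(iii) If $m_n$ is also required to be independent of the sample, then (i) and (ii) hold with $\eta$ deleted from the rates and from the bandwidth.

**Proof** *Upper bounds.* With the stated bandwidth,
$$\frac{R_{\lceil nh\rceil}}h\le\frac{R_{N_n}}\eta\le\eta^\alpha,\qquad\sqrt{\frac{\log n}{nh}}\le\ell^\alpha,\qquad\|K_h*f-f\|_\infty\lesssim h^\alpha.$$
Also $\omega(\beta)\lesssim\beta^{\alpha\wedge1}$ and $\gamma\le\beta+\ell^\alpha$. Lemmas 3.1 and 3.2 now give the upper bound in (i), and that in (ii) for $\alpha\le1$.

Let $\alpha>1$ and suppose there is no censoring. Then $w=1$ and $\hat f_d=\Phi_d$. Moreover $\mathsf E\Phi_d=K_h*f^d$, where $f^d=\mathsf E_Xf(\cdot+d(X))$ satisfies $\|f^d\|_\alpha\le L$. By Lemma 3.2, with probability tending to one,
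$$\sup_{|t|\le3/2}|\hat f_n(t)-f^{d_n}(t)|\lesssim\ell^\alpha+\eta^\alpha+\beta^\alpha.$$
The mean of the residuals is $-Pd_n+\zeta$, where $\zeta=n^{-1}\sum e_i-(P_n-P)d_n$. Chebyshev's inequality, symmetrization and the Efron–Stein inequality give
$$|\zeta|\lesssim R_n+\sqrt{\log n/n}\le\eta^\alpha+\ell^\alpha$$
with probability tending to one, uniformly over the models.

The centred estimator is $\hat f_n(t-Pd_n+\zeta)$. The function $f^d$ is $L$-Lipschitz. In the Taylor expansion of $f^d(t-Pd)$ the linear term vanishes, so $|f^d(t-Pd)-f(t)|\lesssim\beta^{\alpha\wedge2}$. This proves the upper bound in (ii).

For (iii), condition on $d_n$ and repeat these arguments with the class $\{d_n\}$. For this class $R_N\le\beta/\sqrt N$, so $R_{\lceil nh\rceil}/h\le(nh)^{-1/2}$ and $R_n\le n^{-1/2}$.

*Lower bounds.* For each $n$ it is enough to obtain the largest term of the rate.

If $\eta^\alpha$ is the largest term, then $\eta\ge\max(\ell,\beta)$, and Lemma 3.4 applies.

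The term $\beta^{\alpha\wedge1}$ for $\alpha\ge1$ follows from Lemma 3.5. Indeed, any estimator errs by at least half the separation with probability at least $1/2$ in one of the two models.

For the term $\beta^{\alpha\wedge2}$, which also covers (i) when $\alpha<1$, choose an even function $u$ supported on $[-1,1]$ with $\int u=0$. Let it be smooth away from zero and equal to $|y|^{\alpha\wedge2}$ on $[-1/2,1/2]$. Then $\|u\|_\alpha<\infty$. With $U=\psi(X)$ and a small fixed $\epsilon>0$, the densities
$$f=f_0+\epsilon u,\qquad\tilde f=\mathsf Ef(\cdot+\beta(U-\mathsf EU))$$
are regular. Take $m=0$ and no censoring, and use $m_n=\beta\psi$ with $f$ and $m_n\equiv\beta\mathsf EU$ with $\tilde f$. The residuals have the same law in the two models, while
$$\tilde f(0)-f(0)=\epsilon\beta^{\alpha\wedge2}\,\mathsf E|U-\mathsf EU|^{\alpha\wedge2}.$$

The term $\ell^\alpha$ is classical. Take $m=m_n=0$ and no censoring. Let $u$ now be smooth, even and nonzero, with support in $[-1,1]$ and integral zero. Consider the densities $f_0+\epsilon\ell^\alpha u((\cdot-t_j)/\ell)$, with of order $1/\ell$ disjoint bumps in $[-1,1]$. They are regular and separated by a multiple of $\epsilon\ell^\alpha$. Their $n$-sample Kullback–Leibler divergences from $f_0$ are $O(\epsilon^2\log n)$. For small $\epsilon$, Fano's lemma [15, Chapter 2] applies.

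Only Lemma 3.4 uses a fit that depends on the sample. Hence the lower bounds in (iii) have also been proved. □

Lemma 3.5 also shows that the rate $\beta_n$ for $\hat F_n$ in [1, Lemma 3.2] cannot be improved by any residual estimator. This remains true for smooth densities, a nonrandom fit, and follow-up beyond the support of the errors.

The fits in the lower bounds are tailored to their models, as (C1) of [1] allows. They can be modified to work in other models too. Given any regression estimator $\tilde m_n$, return $m_n$ if $\|m_n-\tilde m_n\|_\infty\le2\beta$, and return $\tilde m_n$ otherwise. The result satisfies (C1) wherever $\tilde m_n$ does. In the model for which $m_n$ is permitted, it equals $m_n$ on the event $\|\tilde m_n-m\|_\infty\le\beta$.

## §4. Examples and Uniform Consistency

Let $X$ be uniform on $[0,1]$ and let $\psi(x)=x$. For $s>0$, put
$$\mathcal D^s=\{d:\|d\|_\infty\le\beta,\ \|d\|_s\le1\}.$$
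Let $\mathcal D^0$ consist of all continuous $d$ with $\|d\|_\infty\le\beta$. This class corresponds to the hypothesis of [1]. All these classes satisfy (A2) for large $n$. Constants may now depend on $s$.

**Corollary 4.1** For $\mathcal D=\mathcal D^s$ with $s\ne1/2$, the term $\eta^\alpha$ in the rates of Theorem 3.1 may be replaced by
$$\begin{cases}\beta^{\alpha/(\alpha+1)},&s=0,\\ \min\{\beta^{\alpha/(\alpha+1)},\ n^{-\alpha s/(\alpha+1+s)}\},&0<s<1/2,\\ \min\{\beta^{\alpha/(\alpha+1)},\ (\beta^{2-1/s}/n)^{\alpha/(2\alpha+3)}\},&s>1/2.\end{cases}$$

**Proof** For $s=0$, interpolation of the signs gives $R_N=\beta$.

For $s>0$, the metric entropy of $\mathcal D^s$ in the supremum norm at radius $\epsilon$ is $O(\epsilon^{-1/s})$ [16, Theorem 2.7.1]. Dudley's bound gives
$$R_N\lesssim\inf_{0<v\le\beta}\Big\{v+N^{-1/2}\int_v^\beta\epsilon^{-1/(2s)}\,d\epsilon\Big\}\lesssim\begin{cases}\beta\wedge N^{-s},&s<1/2,\\ \beta\wedge\beta^{1-1/(2s)}N^{-1/2},&s>1/2.\end{cases}$$
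Conversely, for $M\le N$ the class contains all signed sums of $M$ disjoint smooth bumps of width $1/M$ and height $c(\beta\wedge M^{-s})$. By comparison of second and fourth moments, the Rademacher sum of one bump of unit height has mean absolute value at least $c\sqrt{N/M}$. Thus
$$R_N\gtrsim(\beta\wedge M^{-s})\sqrt{M/N}.$$
The choices $M=N$ for $s<1/2$ and $M=N\wedge\lceil\beta^{-1/s}\rceil$ for $s>1/2$ match the upper bounds. It remains to solve $R_{n\eta}\asymp\eta^{\alpha+1}$. The rounding error $1/n$ is absorbed by $\ell$. □

Under the hypothesis $n\beta^2\to\infty$ of [1], the minimax rate for $\mathcal D^0$ is therefore $\beta^{\alpha/(\alpha+1)}$. It is always slower than the rate for directly observed errors. This exponent agrees with the formal limit $r\to\infty$ of the result in [9].

Table 1 gives the rates for Lipschitz $d_n$ with $\beta=(\log n/n)^{1/3}$, the usual uniform rate of Lipschitz regression. In the first two rows, reusing the sample costs a power of $n$, whatever is done with the residuals.

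Table 1. Minimax rates for $\mathcal D^1$ with $\beta=(\log n/n)^{1/3}$.

| Smoothness of $f$ | Data | Fit may use the sample | Fit is independent |
|---|---|---|---|
| $\alpha=1$ | complete or censored | $n^{-4/15}(\log n)^{1/15}$ | $(\log n/n)^{1/3}$ |
| $\alpha=2$ | complete | $n^{-8/21}(\log n)^{2/21}$ | $(\log n/n)^{2/5}$ |
| $\alpha=2$ | censored | $(\log n/n)^{1/3}$ | $(\log n/n)^{1/3}$ |

Finally we return to the consistency theorem of [1]. Here the model is fixed and $f$ need only be continuous.

**Theorem 4.1** Fix a model satisfying (A1), with $X$ uniform on $[0,1]$ and $f$ positive somewhere in $(-1,1)$. Assume (A3), $\beta\to0$, $h\to0$ and $nh/\log n\to\infty$. For $\mathcal D=\mathcal D^s$ with $s>0$, we have $\|\hat f_n-f\|=o_p(1)$ for every permitted sequence $m_n$ if and only if
$$\min\Big\{\frac\beta h,\ \frac1{nh^{1+1/s}}\Big\}\to0.\tag{4.1}$$
For $\mathcal D=\mathcal D^0$, the necessary and sufficient condition is $\beta/h\to0$.

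**Proof** *Sufficiency.* By passing to subsequences, we may assume that $\beta/h\to0$ or that $nh^{1+1/s}\to\infty$. In the first case, apply Lemmas 3.1 and 3.2 with $R_N\le\beta$.

In the second case, fix $\epsilon\in(0,1/2)$. Choose a net of pairs $(t',d')$ in $[-1,1]\times\mathcal D^s$ that approximates each coordinate within $\epsilon h$. The logarithm of its size is $O((\epsilon h)^{-1/s})=o(nh)$.

Define $B'_d$ as $B_d$, but with $2h$ in place of $h$ inside the indicator. Then $\mathsf EB'_d(t)\le4L$. If $(t',d')$ approximates $(t,d)$, then
$$B_d(t)\le B'_{d'}(t'),\qquad|\Phi_d(t)-\Phi_{d'}(t')|\lesssim\epsilon B'_{d'}(t').$$
By Bernstein's inequality, each of $B'_{d'}(t')$ and $\Phi_{d'}(t')$ deviates from its mean by more than $\epsilon$ with probability at most $2\exp(-c\epsilon^2nh)$. A union bound over the net, followed by (3.1) and (3.2), gives
$$\sup_{d\in\mathcal D^s}\|\hat f_d-f\|\lesssim\epsilon+o_p(1).$$
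Let $\epsilon\to0$.

*Necessity.* We use a cell construction of the kind familiar from counting random points on a Hölder curve [17]. If the condition fails, then along a subsequence $\beta\ge ch$ and, when $s>0$, $nh^{1+1/s}$ is bounded. Divide $[0,1]$ into $M=\lceil nh\rceil$ equal cells. Then $hM^s$ is bounded.

Choose a smooth function $0\le u\le1$, compactly supported in $(0,1)$ and equal to one on an interval of length $1-\kappa/2$. Put $u_j(x)=u(Mx-j)$ for $0\le j<M$. For a small fixed $\theta\in(0,1]$, every function
$$d_J=\theta h\sum_{j\in J}u_j,\qquad J\subset\{0,\dots,M-1\},$$
belongs to $\mathcal D^s$.

Fix $t\in(-1,1)$ with $f(t)>0$. The continuous function $K(\cdot+\theta)-K$ has integral zero and is not identically zero. It is therefore at least some $c_1>0$ on an interval $V\subset[-2,1]$.

Call cell $j$ *good* if it contains exactly one uncensored observation with $|z_i-t|\le2h$, and this observation satisfies $u_j(X_i)=1$ and $(t-z_i)/h\in V$. A given observation is uncensored, lies in cell $j$ and has $|z_i-t|\le2h$ with probability at most $4Lh/M\le4L/n$. Let $p_j$ be the probability that it also meets the two further requirements. By independence,
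$$\sum_jp_j\ge\mathsf P\Big(\frac{t-e}h\in V\Big)\,\mathsf P\Big(C-m(X)>2,\ \sum_ju_j(X)=1\Big)\ge ch\cdot\frac\kappa2.$$
The expected number of good cells is therefore at least $n(1-4L/n)^{n-1}\sum_jp_j\ge c_2M$. This number never exceeds $M$. So it is at least $c_2M/2$ with probability at least $c_2/2$.

Let $J$ be the set of good cells and take $m_n=m+d_J$, which is permitted. Only the single selected observation in each good cell changes its contribution to $\Phi$ at $t$. Since $w\ge1$, with probability at least $c_2/2$ we have
$$\Phi_{d_J}(t)-\Phi_0(t)\ge\frac{c_1|J|}{nh}\ge\frac{c_1c_2}2.$$
Both $B_{d_J}(t)$ and $B_0(t)$ are at most $B'_0(t)=O_p(1)$. By (3.1), the difference $\hat f_{d_J}(t)-\hat f_0(t)$ does not tend to zero in probability. Hence the estimators based on the two permitted fits $m+d_J$ and $m$ cannot both be consistent. □
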